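# Autologistic Fields and Plug-in Discrimination: a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Two autologistic distributions can be discriminated by fitting each one by maximum pseudo-likelihood and taking the sign of the fitted log-likelihood ratio. The main theorem of Kong and Azencott (2014) asserts that, for large samples, this rule has nearly the same success probabilities as the optimal rule. Their proof goes through the asymptotic normality of the estimators. We give a short, self-contained proof from one identity on the edges of the binary cube and Markov's inequality. It uses no Hessian and no limit theorem, and it yields an explicit sample size. The same identity gives asymptotic normality in a few more lines. The original statement needs a correction when the optimal rule has ties. We determine exactly the tolerances for which it is true, and prove it for all of them.

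*Key words:* Autologistic distribution; Markov Random Fields; pseudo-likelihood; asymptotic normality; plug-in discrimination.

## 1. Introduction

A mass spectrum can be summarized by a binary vector that records which reference peaks it contains. Kong and Azencott (2014), cited below as KA, model two groups of such vectors by autologistic distributions. They fit both models by the Maximum Pseudo-Likelihood Estimator (MPLE) of Besag (1975), and classify new spectra by the fitted likelihood ratio. Their theory culminates in their Proposition 5, which controls the discrimination errors caused by estimation. Its proof combines a Hessian computation, a cited consistency argument, asymptotic normality, a linearization of the partition function and a $\chi^2$ bound.

General estimation theory offers other routes. The shortest that we know rely on a lemma turning pointwise into uniform convergence for random convex functions (Hjort and Pollard, 1993), or on the implicit function theorem (Cox, 1984). Neither gives a sample size. The finite-sample analyses of Bach (2010) and Bradley and Guestrin (2012) work with the smallest eigenvalue of a Hessian and with bounds on third derivatives.

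In this paper we replace these tools by one observation. When the score equation is summed edge by edge over the cube and multiplied by the estimation error, all its edge terms are nonnegative. We keep only the edge with the largest error. This bounds the error of the MPLE, deterministically, by the error of the empirical frequencies (Proposition 1). The main theorem (Proposition 4) follows at once. Its whole proof consists of the elementary formulas in Sections 2 and 3.1, together with Appendices A and D.

We also recover the normality results of KA (Propositions 2 and 3), although the main theorem no longer depends on them. Finally, the main theorem as printed in KA overlooks the configurations at which the two distributions are equal. Proposition 5 shows that the condition we add to account for them is necessary.

## 2. Autologistic Distributions on the Binary Cube

Let $\mathcal B=\{0,1\}^L$, $k=L(L+1)/2$ and $\Theta=\mathbb R^k$. For $x\in\mathcal B$, let $U(x)\in\Theta$ have coordinates $x_s$ and $x_sx_t$ $(s<t)$. The autologistic distribution with parameter $T\in\Theta$ is
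$$
\pi_T(x)=\frac{e^{-\langle T,U(x)\rangle}}{Z(T)},\qquad Z(T)=\sum_{y\in\mathcal B}e^{-\langle T,U(y)\rangle}.
$$

Write $x\sim y$, and call $\{x,y\}$ an *edge*, when $x$ and $y$ differ at exactly one site. Put
$$
A_{xy}=U(y)-U(x),\qquad\text{so that}\qquad \langle T,A_{xy}\rangle=\log\frac{\pi_T(x)}{\pi_T(y)} .
$$
We measure parameter errors by
$$
V(t)=\max_{x\sim y}|\langle t,A_{xy}\rangle| .
$$
This is a norm on $\Theta$. Indeed, if $V(t)=0$, then $\langle t,U(x)\rangle$ is constant on the connected cube, and it vanishes at $x=0$. Taking $x$ with one nonzero coordinate, and then with two, gives $t=0$.

This norm controls the probabilities directly:
$$
|\log\pi_T(x)-\log\pi_\theta(x)|\le L\,V(T-\theta)\qquad\text{for all }x\in\mathcal B. \tag{2.1}
$$
To see this, note that $\log(\pi_T/\pi_\theta)$ changes by at most $V(T-\theta)$ along an edge, and that any two configurations are at most $L$ edges apart. Since both distributions have mass 1, this function takes a value $\ge0$ and a value $\le0$.

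## 3. Fitting by Maximum Pseudo-Likelihood

### 3.1 The Pseudo-Likelihood and its Score

Let $h(z)=e^z/(1+e^z)$. If $y$ is obtained from $x$ by flipping site $s$, then the conditional probability under $\pi_T$ of $x_s$ given the other coordinates of $x$ is
$$
\frac{\pi_T(x)}{\pi_T(x)+\pi_T(y)}=h(\langle T,A_{xy}\rangle).
$$
The pseudo-likelihood is the product of these $L$ conditional probabilities. Its logarithm and the gradient of that logarithm, the *score*, are
$$
LPL(x,T)=\sum_{y\sim x}\log h(\langle T,A_{xy}\rangle),\qquad
\psi(x,T)=\sum_{y\sim x}\bigl[1-h(\langle T,A_{xy}\rangle)\bigr]A_{xy}.
$$
Since $0<h<1$, the score is bounded uniformly in $T$:
$$
|\langle t,\psi(x,T)\rangle|\le L\,V(t). \tag{3.1}
$$

For a probability $\nu$ on $\mathcal B$, set $g(\nu,T)=\sum_x\nu(x)\,LPL(x,T)$. This is concave in $T$, because $\log h$ is concave.

Let $\nu_n$ be the empirical distribution of independent observations $X^1,\dots,X^n$ from $\pi_\theta$. The MPLE $\hat\theta_n$ is the maximizer of $g(\nu_n,\cdot)$. On samples for which there is no unique maximizer, it may be given any value.

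### 3.2 Existence and Accuracy of the MPLE

For an edge $e=\{x,y\}$, define
$$
c_e=\frac{\pi_\theta(x)\,\pi_\theta(y)}{\pi_\theta(x)+\pi_\theta(y)},\qquad c(\theta)=\min_e c_e .
$$
Then $0<c(\theta)<\min_x\pi_\theta(x)$. We write $\|\nu-\pi_\theta\|_1=\sum_x|\nu(x)-\pi_\theta(x)|$.

**Proposition 1.** *Let $\nu$ be a probability on $\mathcal B$ with $L\|\nu-\pi_\theta\|_1<c(\theta)$. Then $g(\nu,\cdot)$ is strictly concave and has a unique maximizer $T$, which satisfies*
$$
1-e^{-V(T-\theta)}\le\frac{L\,\|\nu-\pi_\theta\|_1}{c(\theta)} . \tag{3.2}
$$

**Proof:** See Appendix A.

Taking $\nu=\pi_\theta$, and then $\nu=\nu_n$ with $n$ large, recovers Proposition 1 of KA.

The ingredients of the proof have precedents. Treating an estimator as a function of the cell frequencies is the viewpoint of Birch (1964) and Cox (1984). Our grouping by edges expresses the reversibility of the Gibbs sampler, whose link with pseudo-likelihood appears in Baddeley (2000) and in Koehler, Heckett and Risteski (2022). Multiplying a monotone estimating equation by the error is standard, and Simons and Yao (1999) argue from the extreme errors in the Bradley–Terry model. The scalar inequality (A.3) is a one-dimensional form of the bounds in Bach (2010). Our contribution is to combine these ideas so that a single edge suffices.

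### 3.3 Gaussian Limit of the MPLE

Asymptotic normality of pseudo-likelihood estimators from independent samples is well known; see Arnold and Strauss (1991), Liang and Jordan (2008), and Dillon and Lebanon (2010). The next statement contains Proposition 2 of KA. A star denotes transposition.

**Proposition 2.** *For every $\theta\in\Theta$, the matrices*
$$
H=\sum_{e=\{x,y\}}c_e\,A_{xy}A_{xy}^*,\qquad \Sigma=\sum_x\pi_\theta(x)\,\psi(x,\theta)\psi(x,\theta)^*
$$
*are positive definite, and $-H$ is the Hessian of $g(\pi_\theta,\cdot)$ at $\theta$. As $n\to\infty$, $\hat\theta_n\to\theta$ almost surely, and*
$$
\sqrt n\,(\hat\theta_n-\theta)\Rightarrow\mathcal N(0,\Gamma(\theta)),\qquad \Gamma(\theta)=H^{-1}\Sigma H^{-1}.
$$

**Proof:** See Appendix B.

## 4. The Optimal Separator of Two Autologistic Models

Fix $\theta^+,\theta^-\in\Theta$ and write $\pi^\pm=\pi_{\theta^\pm}$. A function $\phi$ on $\mathcal B$ classifies configurations by its sign. Its two success probabilities are
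$$
p^+(\phi)=\pi^+(\phi>0),\qquad p^-(\phi)=\pi^-(\phi<0).
$$
Their sum is at most $\sum_x\max\{\pi^+(x),\pi^-(x)\}$. This bound is attained by following the sign of the *optimal separator*
$$
f(x)=\log\frac{\pi^+(x)}{\pi^-(x)}=\langle u,U(x)\rangle+a,\qquad u=\theta^--\theta^+,\quad a=\log\frac{Z(\theta^-)}{Z(\theta^+)},
$$
and assigning the *ties*, where $f(x)=0$, to either class. As in KA, the numbers $p^\pm(f)$ themselves count a tie as a success for neither class. The ties have the same mass under both distributions:
$$
\tau=\pi^+(f=0)=\pi^-(f=0).
$$

## 5. Discrimination Errors Caused by Estimation

### 5.1 The Plug-in Separator

Let $\hat\theta_n^\pm$ be the MPLEs computed from two independent samples of size $n$, drawn from $\pi^\pm$. Substituting them for $\theta^\pm$ defines $\hat u$, $\hat a$ and
$$
\hat f(x)=\langle\hat u,U(x)\rangle+\hat a=\log\pi_{\hat\theta_n^+}(x)-\log\pi_{\hat\theta_n^-}(x).
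$$
The following result is Proposition 3 of KA.

**Proposition 3.** *The vector $\sqrt n(\hat u-u)$ converges in law to $\mathcal N(0,\Gamma(\theta^+)+\Gamma(\theta^-))$. The variable $\sqrt n(\hat a-a)$ converges in law to a centered Gaussian variable with variance at most $k\cdot\operatorname{trace}[\Gamma(\theta^+)+\Gamma(\theta^-)]$.*

**Proof:** See Appendix C.

### 5.2 Control of the Success Probabilities

On a finite space, an accurate estimate of $f$ has the correct sign wherever $f$ is not small. This principle is classical in multinomial classification; see Glick (1973) and Haberman (2006). Proposition 1 makes it quantitative for the MPLE.

**Proposition 4 (main theorem).** *Let $\tau\le\gamma<1$ and $0<\kappa<1$. Choose $q>0$ such that $\pi^+(|f|<q)\le\gamma$ and $\pi^-(|f|<q)\le\gamma$; the smallest nonzero value of $|f|$ is always a valid choice. Put*
$$
\varepsilon=\frac{\min\{c(\theta^+),c(\theta^-)\}}{L}\bigl(1-e^{-q/(2L)}\bigr),\qquad N=\frac{2^{L+1}}{\kappa\,\varepsilon^2}.
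$$
*Then, for every $n>N$,*
$$
P\Bigl(|p^+(\hat f)-p^+(f)|\le\gamma\ \text{ and }\ |p^-(\hat f)-p^-(f)|\le\gamma\Bigr)\ge1-\kappa . \tag{5.1}
$$
*In particular, if there are no ties, every $\gamma\in[0,1)$ is allowed.*

**Proof:** See Appendix D.

The assumption $0<p^\pm(f)<1$ made in KA is not needed.

Our $N$ is a proved bound, but it is conservative and at least exponential in $L$. KA also suggest a practical value of $N$, obtained by treating the Gaussian limits as accurate once $n>50$. Proposition 3 supplies the same limits, but we do not claim that rule of thumb as a theorem.

### 5.3 Necessity of the Condition on Ties

KA state (5.1) for all $\gamma\in[0,1)$, assuming only that $0<p^\pm(f)<1$. This assumption implies $\theta^+\ne\theta^-$, but it does not exclude ties.

**Proposition 5.** *If $\theta^+\ne\theta^-$, then*
$$
\liminf_{n\to\infty}P\bigl(p^+(\hat f)\ge p^+(f)+\tau\bigr)>0 .
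$$
*Hence, if $\gamma<\tau$ and $\kappa$ is small enough, (5.1) fails for all large $n$.*

**Proof:** See Appendix E.

For example, take $L=2$. Let the two coordinates be independent, each equal to 1 with probability $2/3$ under $\pi^+$ and $1/3$ under $\pi^-$. Then
$$
f(x)=(x_1+x_2-1)\log4,\qquad p^+(f)=p^-(f)=\tau=4/9 .
$$
The hypotheses of KA hold, yet their statement fails for every $\gamma<4/9$. The gap is in the proof of their Proposition 4, which omits the set $\{f=0\}$.

Propositions 4 and 5 together show that, under the hypotheses of KA, their conclusion holds for every $\kappa$ if and only if $\gamma\ge\tau$.

## 6. Conclusion

The score equation of an autologistic model can be written as a sum over the edges of the cube. One term of this sum controls the MPLE, and hence the plug-in separator, at an explicit sample size. The full sum gives the Gaussian limit through the one-variable mean value theorem. Neither argument needs a uniform law of large numbers, an implicit function theorem or a second-order expansion.

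## Appendix

Appendices A and D prove the main theorem and are independent of the other three. Appendices B, C and E also use the strong law of large numbers, the central limit theorem, Slutsky's lemma and two further textbook facts:

- *Delta method.* If $\sqrt n(Y_n-y)\Rightarrow\xi$ and $F$ is differentiable at $y$, then $\sqrt n(F(Y_n)-F(y))\Rightarrow F'(y)\xi$.
- *Portmanteau inequality.* If $Y_n\Rightarrow Y$ and $O$ is open, then $\liminf P(Y_n\in O)\ge P(Y\in O)$.

### A. Existence and Accuracy of the MPLE

**Proof of Proposition 1:** Write $\pi=\pi_\theta$.

*Existence.* Since $\|\nu-\pi\|_1<\min\pi$, every $\nu(x)$ is positive. As $\log h$ is strictly concave and $V$ is a norm, $g(\nu,\cdot)$ is strictly concave. For each $T$, some ordered pair $x\sim y$ has $\langle T,A_{xy}\rangle=-V(T)$. Since $\log h(z)\le\min(0,z)$, we get $g(\nu,T)\le-V(T)\min\nu$, which tends to $-\infty$ as $\|T\|\to\infty$. So there is a unique maximizer.

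*The edge identity.* Orient each edge $e=(x,y)$ arbitrarily. For any $T\in\Theta$, put
$$
A_e=A_{xy},\qquad m_e=\pi(x)+\pi(y),\qquad \alpha_e=\langle\theta,A_e\rangle,\qquad \beta_e=\langle T,A_e\rangle .
$$
Then $\pi(x)=m_eh(\alpha_e)$ and $c_e=m_eh(\alpha_e)[1-h(\alpha_e)]$. The two ends of $e$ contribute $[\pi(x)(1-h(\beta_e))-\pi(y)h(\beta_e)]A_e$ to the mean score. Therefore
$$
\sum_x\pi(x)\,\psi(x,T)=\sum_e m_e\,[h(\alpha_e)-h(\beta_e)]\,A_e . \tag{A.1}
$$
Now let $T$ be the maximizer. Subtracting (A.1) from $\sum_x\nu(x)\psi(x,T)=0$ gives
$$
\sum_e m_e\,[h(\beta_e)-h(\alpha_e)]\,A_e=\sum_x[\nu(x)-\pi(x)]\,\psi(x,T). \tag{A.2}
$$

*The edge with the largest error.* For all real $\alpha,\beta$,
$$
|h(\beta)-h(\alpha)|\ge h(\alpha)[1-h(\alpha)]\,\bigl(1-e^{-|\beta-\alpha|}\bigr). \tag{A.3}
$$
For $\beta\ge\alpha$, this follows from $h(\beta)-h(\alpha)=h(\beta)[1-h(\alpha)](1-e^{\alpha-\beta})$. Changing the signs of $\alpha$ and $\beta$ gives the other case.

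Take the scalar product of (A.2) with $T-\theta$, and put $v=V(T-\theta)$. The terms on the left become $m_e[h(\beta_e)-h(\alpha_e)](\beta_e-\alpha_e)$. They are nonnegative because $h$ is increasing. Keep one for which $|\beta_e-\alpha_e|=v$. By (A.3) on the left and (3.1) on the right,
$$
c(\theta)\,(1-e^{-v})\,v\le L\,v\,\|\nu-\pi\|_1 .
$$
This proves (3.2) if $v>0$, and the case $v=0$ is trivial. ∎

### B. Gaussian Limit of the MPLE

**Proof of Proposition 2:** By the strong law, $\nu_n\to\pi$ almost surely. Hence, almost surely, Proposition 1 applies for all large $n$ and gives $\hat\theta_n\to\theta$.

Since $h'=h(1-h)$, we have $m_eh'(\alpha_e)=c_e$. Differentiating (A.1) at $T=\theta$ shows that the Hessian is $-H$. The matrix $H$ is positive definite because $t^*Ht\ge c(\theta)V(t)^2$.

Apply the mean value theorem to each difference $h(\beta_e)-h(\alpha_e)$ in (A.2), with $\nu=\nu_n$ and $T=\hat\theta_n$. For large $n$ this gives
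$$
H_n\,\sqrt n(\hat\theta_n-\theta)=\sum_x\sqrt n\,[\nu_n(x)-\pi(x)]\,\psi(x,\hat\theta_n),\qquad H_n=\sum_e m_eh'(z_{e,n})A_eA_e^*,
$$
with $z_{e,n}$ between $\alpha_e$ and $\beta_e$. By consistency, $H_n\to H$ almost surely.

Each of the finitely many coefficients $\sqrt n[\nu_n(x)-\pi(x)]$ has second moment at most 1. Replacing $\psi(x,\hat\theta_n)$ by its limit $\psi(x,\theta)$ therefore changes the right side by $o_P(1)$. By (A.1), $\psi(X^j,\theta)$ has mean zero, so the right side equals
$$
n^{-1/2}\sum_{j=1}^n\psi(X^j,\theta)+o_P(1).
$$
The central limit theorem and Slutsky's lemma give the stated limit.

Finally, suppose that $t^*\Sigma t=0$, and put $\varphi=\langle t,U\rangle$. For every $x$,
$$
0=\langle t,\psi(x,\theta)\rangle=\sum_{y\sim x}[1-h(\langle\theta,A_{xy}\rangle)]\,[\varphi(y)-\varphi(x)] .
$$
The weights are positive, so every neighbor of a maximum point of $\varphi$ is also a maximum point. Thus $\varphi$ is constant, $V(t)=0$ and $t=0$. Hence $\Sigma$ is positive definite. ∎

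### C. The Plug-in Separator

**Proof of Proposition 3:** By Proposition 2, the two vectors $\sqrt n(\hat\theta_n^\pm-\theta^\pm)$ converge jointly to independent vectors $\xi^\pm\sim\mathcal N(0,\Gamma(\theta^\pm))$. Thus $\sqrt n(\hat u-u)\Rightarrow\xi^--\xi^+$.

The gradient of $\log Z$ at $\theta^\pm$ is $-\mu^\pm$, where $\mu^\pm=\sum_x\pi^\pm(x)U(x)\in[0,1]^k$. The delta method gives
$$
\sqrt n(\hat a-a)\Rightarrow\langle\mu^+,\xi^+\rangle-\langle\mu^-,\xi^-\rangle .
$$
These two terms are independent centered Gaussian variables. By the Cauchy–Schwarz inequality, their variances are at most $k\,E\|\xi^\pm\|^2=k\operatorname{trace}\Gamma(\theta^\pm)$. ∎

### D. Control of the Success Probabilities

**Proof of Proposition 4:** Let $\nu_n^\pm$ be the two empirical distributions. By the Cauchy–Schwarz inequality,
$$
E\|\nu_n^\pm-\pi^\pm\|_1^2\le2^L\sum_x\frac{\pi^\pm(x)[1-\pi^\pm(x)]}{n}\le\frac{2^L}{n}.
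$$
By Markov's inequality, both distances are less than $\varepsilon$ with probability at least $1-2^{L+1}/(n\varepsilon^2)\ge1-\kappa$.

On this event, Proposition 1 gives $V(\hat\theta_n^\pm-\theta^\pm)<q/(2L)$. By (2.1), $|\hat f-f|<q$ everywhere. So $\hat f$ and $f$ have the same strict sign outside the set $\{|f|<q\}$, which has mass at most $\gamma$ under both $\pi^+$ and $\pi^-$. This proves (5.1). ∎

### E. Necessity of the Condition on Ties

**Proof of Proposition 5:** We keep the notation of Appendix C. By the delta method, jointly in $x\in\mathcal B$,
$$
\sqrt n\,[\hat f(x)-f(x)]\Rightarrow D_x(\xi^+,\xi^-)=\langle\xi^+,\mu^+-U(x)\rangle-\langle\xi^-,\mu^--U(x)\rangle .
$$
At the point $(u,u)$, all the linear forms $D_x$ take the same value:
$$
\langle u,\mu^+-\mu^-\rangle=\sum_x[\pi^+(x)-\pi^-(x)]\log\frac{\pi^+(x)}{\pi^-(x)} .
$$
This value is positive, since $V(u)>0$ implies $\pi^+\ne\pi^-$. The open subset of $\Theta^2$ on which every $D_x$ is positive is therefore nonempty. It has positive probability under the law of $(\xi^+,\xi^-)$, because both matrices $\Gamma(\theta^\pm)$ are positive definite.

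By the portmanteau inequality, $\liminf_n P(\hat f>f\text{ on all of }\mathcal B)>0$. On this event $\{\hat f>0\}\supseteq\{f\ge0\}$, so $p^+(\hat f)\ge p^+(f)+\tau$. ∎
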